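# Learning Effectiveness under Noise: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to exploit a finite automaton in a repeated game with noise.

In the zero-sum repeated game $G(k,n)$ the maximizer chooses an automaton with $k$ states and the minimizer chooses an automaton with $n\ge k$ states. Each automaton may react to the other. After every stage both see a random signal that has $d\ge2$ values, each of positive probability whatever the actions. The signal may be a payoff-irrelevant coin toss, or it may record the players' trembles.

We prove that in every such game learning is all or nothing. If $\log n\le(1-\varepsilon)(d-1)k\log k$, the value of $G(k,n)$ converges to the value of the stage game. If $\log n\ge(1+\varepsilon)(d-1)k\log k$, then for large $k$ it equals the maxmin of the stage game in pure actions. The threshold depends neither on the payoffs nor on the probabilities of the signals. Below it, a clock and a randomization device do not help the larger player. Above it, a single deterministic automaton exploits all automata with $k$ states.

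The same law holds under imperfect public monitoring and in stochastic games with positive transition probabilities. It also determines the limiting equilibrium payoffs of two-person non-zero-sum games on both sides of the threshold.

## 1 Introduction

A trader who searches for regularities seldom faces data that simply repeat themselves. The rule behind the data may be fixed and simple, but it responds to news, and so its output does not recur. The news is public, and whoever knows the rule can still predict it perfectly. One might therefore expect the news to have little effect on the memory needed to profit from the rule.

We show that it changes both the amount of memory needed and the way in which memory pays. A trader who can remember half of a periodic pattern collects a substantial part of the profit. A trader who can remember 99 percent of a rule driven by public news may collect almost none of it.

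We study the question in repeated games played by finite automata. Consider a zero-sum stage game with action sets $I,J$ and payoff $g$ to player 1. Let $v$ be its value and let $\underline v=\max_i\min_j g(i,j)$. In $G(k,n)$ player 1 chooses an automaton with $k$ states, player 2 chooses one with $n$ states, and the payoff is the long-run average. The basic problem is to describe how the value falls from $v$ to $\underline v$ as $n$ grows.

Earlier work treats games without noise. Ben-Porath [1] shows that the value tends to $v$ when neither size is exponential in the other. Neyman [7] and Neyman and Spencer [10] show that it tends to $\underline v$ when $\liminf\frac{\log n}{k}\ge\log\min(|I|,|J|)$. Neyman [8], which is our starting point, solves the intermediate range when player 1 is restricted to oblivious automata. If $\frac{\log n}{k}\to\theta$, the value then converges to a continuous function of $\theta$, defined by a bound on the mutual information of the two actions. The time that this learning takes is studied in [8] and by Peretz [12].

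Now let each stage be followed by a public signal with $d\ge2$ values and full support. Private noise could serve player 1 as a randomization device, as in [3]. Public noise cannot, because an opponent who knows his automaton still foresees all his actions. The earlier arguments continue to give $v$ when $n\geq k$ and $\log n=o(k)$, and enumerating all automata gives $\underline v$ when $\log n$ is a large multiple of $k\log k$. They do not determine the value in between.

We prove that the value jumps from $v$ to $\underline v$ at
$$n=k^{(d-1+o(1))k}.$$
This holds for every stage game and every signal distribution with full support, and neither player is assumed to be oblivious. In matching pennies without noise, about $2^k$ states suffice to win almost every stage. With one public coin toss per stage, however biased, $k^{0.99k}$ states give a vanishing advantage, and $k^{1.01k}$ states win all but finitely many stages. Thus the gradual learning curve of [8] does not survive any fixed amount of public noise.

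The main task is to protect player 1 below the threshold. An automaton with $k$ states and $d$ input letters is described by about $(d-1)k\log k$ bits; this is also the VC-dimension of such automata [5]. Player 2 has unlimited time and may store almost all of these bits, or any other function of the past of that length. The entropy inequality of [8] bounds his gain in terms of the fraction he stores, and so it cannot show that the gain vanishes. He may also influence the signals, in order to steer the automaton toward the part that he knows. The signals then form a Santha–Vazirani source, from which unbiased bits cannot in general be extracted [13].

Our automaton passes a register through a long chain of secret permutations selected by the signals. It then converts the register into a short string of actions. We show that a strategy which gains anything from this string determines almost all the permutations, up to few possibilities. Hence one strategy exploits very few automata, and $n$ memory states supply only $n$ continuation strategies.

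Several ideas come from the theory of pseudorandomness. The use of a large random object against an observer with smaller memory is due to Maurer [6] and to Nisan and Zuckerman [11]. Counting by reconstruction from a predictor is in the spirit of Trevisan [14]. The norm estimate in Lemma 1 adapts the analysis of adversarial walks on lossless expanders by Doron, Moshkovitz, Oh and Zuckerman [2]. The new ingredients are an automaton that spends almost all its states on the secret, and the reconstruction in Lemma 3. Together they give the exact constant.

The theorem says nothing about the noiseless case $d=1$, and it does not describe the value throughout the critical range $\log n\sim(d-1)k\log k$.

## 2 Preliminaries

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

A *game with noise* is $G=\langle I,J,g,X,\mu\rangle$. The sets $I,J,X$ are finite, $d=|X|\ge2$, and $\mu(\cdot\mid i,j)$ is a probability on $X$ with
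$$\mu_0:=\min_{x,i,j}\mu(x\mid i,j)>0 .$$
We normalize $g:I\times J\to[0,1]$. At stage $t$ the players simultaneously choose $i_t$ and $j_t$, a signal $x_t$ is drawn from $\mu(\cdot\mid i_t,j_t)$, and $(i_t,j_t,x_t)$ is announced. Given any history and any strategies, each string $y\in X^D$ occurs as the next $D$ signals with probability
$$\mu_0^D\le \Pr(y\mid\text{history})\le(1-\mu_0)^D. \tag{1}$$

An *automaton* of player 1 consists of

- a finite set of states $S$ and an initial state,
- an action function $\alpha:S\to I$,
- a transition function $\beta:S\times J\times X\to S$.

In state $s_t$ it plays $\alpha(s_t)$ and moves to $s_{t+1}=\beta(s_t,j_t,x_t)$. It is *signal-driven* if $\beta$ does not depend on the opponent's action. Automata of player 2 are defined in the same way. We write $\mathcal A_1(k)$ and $\mathcal A_2(n)$ for the automata with at most $k$ and at most $n$ states.

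A pair of automata $\sigma,\tau$ generates a finite Markov chain. Therefore
$$g(\sigma,\tau)=\lim_{N\to\infty}E_{\sigma,\tau}\frac1N\sum_{t=1}^N g(i_t,j_t)$$
exists. The finite game with strategy sets $\mathcal A_1(k)$, $\mathcal A_2(n)$ and this payoff is $G(k,n)$. Its value in mixed strategies is $\operatorname{Val}G(k,n)$.

A *general machine* of size $n$ has $n$ states, and its actions and transitions may be random and may depend on the stage number. By performing all its lotteries in advance, we can regard it as a mixture of deterministic time-dependent machines of size $n$.

Set
$$v=\max_{p\in\Delta(I)}\min_j\sum_ip(i)g(i,j),\qquad \underline v=\max_i\min_jg(i,j),\qquad \overline v=\min_j\max_ig(i,j).$$
We fix a mixed action $p$ that attains $v$, and an arbitrary action $i^0\in I$.

## 3 The results

The first proposition states that memory below the threshold is of no use, however long the game has been played.

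**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for all sufficiently large $k$, player 1 has a mixture $\sigma$ of signal-driven automata in $\mathcal A_1(k)$ with the following property. If*
$$\log n\le(1-\varepsilon)(d-1)k\log k,$$
*then for every general machine $\tau$ of size $n$, every $t_0\ge0$ and every $N\ge C\log k$,*
$$E_{\sigma,\tau}\frac1N\sum_{t=t_0+1}^{t_0+N}g(i_t,j_t)\ge v-\varepsilon .$$

The second states that slightly more memory is as good as seeing the opponent's action in advance.

**Proposition 2.** *Let $k$ be sufficiently large and let $n\ge k^5(e|J|)^k\,k^{(d-1)k}$. There is $\tau\in\mathcal A_2(n)$ such that, against every automaton in $\mathcal A_1(k)$, almost surely $g(i_t,j_t)\le\underline v$ for all but finitely many $t$.*

Together they give our main result.

**Theorem 1.** *Let $G$ be a game with noise and let $n_k\to\infty$.*

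*(a) If $\limsup\frac{\log n_k}{k\log k}<d-1$ and $\limsup\frac{\log k}{n_k\log n_k}<d-1$, then $\operatorname{Val}G(k,n_k)\to v$.*

*(b) If $\liminf\frac{\log n_k}{k\log k}>d-1$, then $\operatorname{Val}G(k,n_k)=\underline v$ for all large $k$.*

*(c) If $\liminf\frac{\log k}{n_k\log n_k}>d-1$, then $\operatorname{Val}G(k,n_k)=\overline v$ for all large $k$.*

The second condition in (a) is automatic when $n_k\ge k$. Proposition 1 allows player 2 the strongest model of memory, and Proposition 2 uses the weakest. So the threshold does not depend on how his memory is modeled.

The proof of Proposition 1 uses two lemmas. Let $Y=X^D$ and $K=|Y|=d^D$. A *table* is a family $\pi=(\pi_y)_{y\in Y}$ of permutations of $[m]$. The first lemma says that, for many tables, a player who biases the signals cannot confine the walk that they generate.

**Lemma 1.** *Let $\delta\in(0,1)$ and let $D$ be sufficiently large. There is an integer $s$ such that, for every $m$, some set $\mathcal E$ containing at least half of all tables has the following property.*

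*Fix $\pi^1,\pi^2,\ldots\in\mathcal E$ and $r_0\in[m]$. Let $y_1,y_2,\dots$ be $Y$-valued random variables with $\Pr(y_u=y\mid y_1,\dots,y_{u-1})\le(1-\mu_0)^D$, and put $r_u=\pi^u_{y_u}(r_{u-1})$. If $u\ge\log m$ and $\Pr(r_u\in U)\ge\delta/4$, then all but at most $\delta m$ elements of $[m]$ have the form*
$$\pi^{u+s}_{w_s}\circ\dots\circ\pi^{u+1}_{w_1}(r),\qquad r\in U,\quad w_1,\dots,w_s\in Y .$$

The second lemma converts an element $r\in[m]$ into actions. Given a map $\varphi:[m]\times X^{D_0}\to I^W$, the *output phase from $r$* lasts $D_0+W$ stages. In the first $D_0$ stages player 1 plays $i^0$ and observes the string $z$ of signals. In the last $W$ stages he plays the word $\varphi(r,z)$.

**Lemma 2.** *Let $\delta\in(0,1)$ and $W=\big\lfloor\frac{\delta\log m}{2\log(2|I|)}\big\rfloor$. There is $D_0$ such that, for all sufficiently large $m$, some map $\varphi$ has the following property.*

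*For a pure strategy $\tau$ of player 2 in the output phase, let $\Lambda(\tau)$ be the set of $r$ for which the expected average payoff in the last $W$ stages is less than $v-3\delta$. Then $|\Lambda(\tau)|\le m^\delta$ for every $\tau$.*

Thus, to profit from an output phase, player 2 must locate $r$ in a short list.

## 4 Proofs

### 4.1 Proof of Lemma 1

Define $\lambda\in(0,\frac12]$ by $1-\mu_0=d^{-2\lambda}$. Put
$$q=\frac1{1-\lambda},\qquad \rho=(1-\mu_0)^D=K^{-2\lambda},\qquad \xi=\frac1{200K^4}.$$
Take $D$ so large that $K\ge30$ and $K^{-\lambda}+(2\rho)^\lambda\le\frac12$.

*Expansion.* For $V\subset[m]$ write $\pi^+(V)=\bigcup_y\pi_y(V)$ and $\pi^-(V)=\bigcup_y\pi_y^{-1}(V)$. Let $\mathcal E$ consist of the tables that satisfy
$$|\pi^-(V)|\ge(K-2)|V|\quad\text{whenever } |V|\le\xi m, \tag{2}$$
$$|\pi^+(V)|,\ |\pi^-(V)|\ge\tfrac32|V|\quad\text{whenever } |V|\le m/2. \tag{3}$$
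We check by the usual union bound (see [15]) that a uniformly chosen table belongs to $\mathcal E$ with probability at least $\frac12$.

Fix $V$ of size $b\le\xi m$ and reveal the $Kb$ values $\pi_y^{-1}(r)$, $r\in V$, one at a time. Each repeats an earlier value with conditional probability at most $2Kb/m$. A violation of (2) requires at least $2b$ repetitions. So (2) fails with probability at most
$$\sum_{1\le b\le\xi m}\binom mb\binom{Kb}{2b}\Big(\frac{2Kb}m\Big)^{2b}\le\sum_{1\le b\le\xi m}\Big(\frac{e^3K^4b}m\Big)^b<\frac14 .$$

If a set $V$ of size $b\le m/2$ violates (3), then $\pi^+(V)$ or $\pi^-(V)$ lies in a set $V'$ of size $\lfloor3b/2\rfloor$. There are at most $(em/b)^{5b/2}$ pairs $(V,V')$. So (3) fails with probability at most
$$2\sum_{1\le b\le m/2}\Big(\frac{em}b\Big)^{5b/2}\Big(\frac{3b}{2m}\Big)^{Kb}\le2\sum_{b\ge1}\Big(34\,(3/4)^{K-5/2}\Big)^b<\frac14 .$$

*Spreading.* Let $\nu$ and $\nu'$ be the distributions of $r_{u-1}$ and $r_u$, and write $\pi=\pi^u$. We claim that their $\ell_q$ norms satisfy
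$$\|\nu'\|_q\le\tfrac12\|\nu\|_q+(\xi m)^{-\lambda}. \tag{4}$$

Let $V=\{r':\nu'(r')\ge1/(\xi m)\}$, so that $|V|\le\xi m$. The restriction of $\nu'$ to the complement of $V$ has norm at most $(\xi m)^{-\lambda}$.

By (2) and Hall's theorem there are pairwise disjoint sets $U_{r'}\subset\pi^-(\{r'\})$, $r'\in V$, each of size $K-2$. Exactly $K$ pairs $(r,y)$ satisfy $\pi_y(r)=r'$. Select one of them for each $r\in U_{r'}$; two pairs remain. Accordingly write $\nu'=\nu_1+\nu_2$ on $V$, where $\nu_1(r')$ is the probability that $(r_{u-1},y_u)$ is one of the selected pairs and $\nu_2(r')$ is the probability that it is one of the other two.

We have $\nu_1(r')\le\rho\,\nu(U_{r'})$. Hölder's inequality and disjointness give
$$\|\nu_1\|_q\le\rho K^\lambda\|\nu\|_q=K^{-\lambda}\|\nu\|_q .$$
Also
$$\|\nu_2\|_q^q\le2^{q-1}\sum_{r,y}\nu(r)^q\Pr(y_u=y\mid r_{u-1}=r)^q\le(2\rho)^{q-1}\|\nu\|_q^q ,$$
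so $\|\nu_2\|_q\le(2\rho)^\lambda\|\nu\|_q$. This proves (4).

By iteration, for $u\ge\log m$ the distribution of $r_u$ has norm at most $2^{-u}+2(\xi m)^{-\lambda}\le3(\xi m)^{-\lambda}$. By Hölder's inequality, $\Pr(r_u\in U)\le3(|U|/(\xi m))^\lambda$. Hence the set $U$ in the lemma has at least $\xi'm$ elements, where $\xi'=\xi(\delta/12)^{1/\lambda}\le\delta$.

*Reaching almost every element.* Choose an even $s$ with $(3/2)^{s/2}\xi'>\frac12$. Let $U'$ be the set of elements that cannot be reached from $U$ through the tables $\pi^{u+1},\dots,\pi^{u+s}$. Suppose that $|U'|\ge\xi'm$. By (3), going $s/2$ steps forward from $U$ gives more than $m/2$ elements, and so does going $s/2$ steps backward from $U'$. These two sets intersect, contrary to the definition of $U'$. Thus $|U'|\le\delta m$. ∎

### 4.2 Proof of Lemma 2

Call a set $U\subset I^W$ *thin* if
$$p^{\otimes W}(U)\le\zeta:=\delta^{-1}e^{-\delta^2W/2}.$$
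Since $W$ grows like a positive multiple of $\log m$, there is an integer $h$, independent of $m$, with $\zeta^h\le m^{-3}$ for large $m$. Choose $D_0$ with $h(1-\mu_0)^{D_0}\le\delta$. Put $Z=X^{D_0}$ and $Q=|Z||I|^W$. For large $m$ we have $Q\le m^\delta$.

A family $(U_z)_{z\in Z}$ of thin sets *catches* $r$ if $\varphi(r,z)\in U_z$ for at least $h$ values of $z$. Choose the words $\varphi(r,z)$ independently, with distribution $p^{\otimes W}$. A fixed family catches different elements $r$ independently, each with probability at most $|Z|^h\zeta^h\le m^{-2}$. There are at most $2^Q$ families. So the probability that some family catches $Q$ elements is at most $2^Qm^Qm^{-2Q}<1$. Fix $\varphi$ for which every family catches fewer than $Q$ elements.

Let $\tau$ be a pure strategy. The string $z$ determines the history of the first $D_0$ stages, and hence a continuation strategy $\tau_z$. Let $U_z$ be the set of words in $I^W$ whose expected average payoff against $\tau_z$ is less than $v-2\delta$.

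Each $U_z$ is thin. Indeed, if the word is drawn from $p^{\otimes W}$, the conditional expectation of each stage payoff given the past is at least $v$. By Azuma's inequality, the average payoff is below $v-\delta$ with probability at most $e^{-\delta^2W/2}$. Conditional on any word in $U_z$, this event has probability at least $\delta$, because payoffs lie in $[0,1]$.

If $(U_z)$ does not catch $r$, then by (1) the probability that $\varphi(r,z)\in U_z$ is at most $h(1-\mu_0)^{D_0}\le\delta$. The expected average payoff is then at least $v-3\delta$. So every element of $\Lambda(\tau)$ is caught, and $|\Lambda(\tau)|<Q\le m^\delta$. ∎

### 4.3 The automata of player 1

Put $\delta=\varepsilon/8$ and take $D_0$ from Lemma 2. Next choose $D$ so large that Lemma 1 applies and $K=d^D$ satisfies
$$\delta^2K\ge12D\big(d^{D_0+1}+\log(d|I||J|)\big). \tag{5}$$
Take $s$ from Lemma 1. All these numbers are independent of $m$, which is assumed to be large. Take $W,\varphi,\mathcal E$ from the two lemmas and put
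$$L=\lfloor\delta W/D\rfloor,\qquad R=LD+D_0+W,\qquad B=\lceil(\log m)/L\rceil,\qquad H=LKm\log m .$$
Then $L\to\infty$ and $L\le\log m$. For large $m$,
$$W\le\frac{2DL}\delta,\qquad \frac WR\ge1-2\delta,\qquad (B+1)R\le\frac{12D}{\delta}\log m . \tag{6}$$
The last inequality follows from $B+1\le3(\log m)/L$ and $R\le2W$.

A *key* is a sequence of tables $T=(T^1,\dots,T^L)\in\mathcal E^L$. The automaton $A_T$ holds a *register* $r\in[m]$, initially $1$. It plays in *rounds* of $R$ stages, and each round has two phases.

- The *scrambling phase* consists of $L$ steps of $D$ stages each. In step $\ell$ the automaton plays $i^0$, reads the string $y\in Y$ of signals, and replaces $r$ by $T^\ell_y(r)$.
- The *output phase* from the current register follows. It leaves the register unchanged.

This automaton is signal-driven. A state of the scrambling phase specifies $\ell$, $r$ and a string of fewer than $D$ signals. There are $Lm(K-1)/(d-1)$ such states. The output phase needs at most $2md^{D_0}W$ states, which is at most $\delta LKm/d$ by (5) and (6). So $A_T$ has at most
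$$k(m):=\frac{(1+\delta)LKm}{d-1}$$
states.

Given $k$, take the largest $m$ with $k(m)\le k$. The strategy $\sigma$ chooses $T$ uniformly from $\mathcal E^L$ and plays $A_T$. Since $k(m+1)/k(m)\to1$, $\log m\sim\log k$ and $|\mathcal E|\ge\frac12(m!)^K$, we have
$$(d-1)k\log k=(1+\delta+o(1))H,\qquad \log|\mathcal E^L|=(1-o(1))H . \tag{7}$$

### 4.4 One strategy exploits few keys

A *segment* consists of $B+1$ consecutive rounds. Let $\tau$ be a pure strategy of player 2 for one segment, with no bound on its memory. We say that $\tau$ *beats* the key $T$ if, for some value of the register at the start of the segment, the expected average payoff of $A_T$ against $\tau$ in the last $W$ stages is less than $v-4\delta$.

**Lemma 3.** *For all sufficiently large $m$, every $\tau$ beats at most $2^{6\delta H}$ keys.*

*Proof.* For $0\le\ell\le L$, a *node of depth $\ell$* is a history, consistent with $\tau$, of the first $B$ rounds and the first $\ell$ scrambling steps of the last round. By (5) and (6) there are at most $m^{\delta K}$ nodes of each depth.

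A node $a$ of depth $\ell<L$ has one child $ay$ for each $y\in Y$. Player 1 plays $i^0$ throughout the scrambling phase. Therefore the probability $P(w\mid a)$ of a continuation $w\in Y^{L-\ell}$ is determined by $\tau$ and does not depend on the key. For a node $a$ of depth $L$, let $\Lambda(a)$ be the list that Lemma 2 assigns to the continuation of $\tau$ after $a$. It does not depend on the key either.

*Step 1: short lists at every node.* For a node $a$ of depth $\ell$ and $r\in[m]$, define
$$F_T(a,r)=\sum_{w=(y_{\ell+1},\dots,y_L)}P(w\mid a)\;\mathbf 1\Big\{T^L_{y_L}\circ\dots\circ T^{\ell+1}_{y_{\ell+1}}(r)\in\Lambda(aw)\Big\},$$
$$C_T(a)=\{r:F_T(a,r)\ge\delta/4\}.$$
The compositions are permutations, so $\sum_rF_T(a,r)\le m^\delta$. Consequently, for large $m$,
$$|C_T(a)|\le m^{2\delta},\quad\text{and $C_T(a)$ depends on $T$ only through $T^{\ell+1},\dots,T^L$.} \tag{8}$$

Call a pair $(\ell,r)$, with $0\le\ell<L$ and $r\in[m]$, *exposed* if there is a node $a$ of depth $\ell$ such that
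$$T^{\ell+1}_y(r)\in C_T(ay)\quad\text{for every }y\in Y .$$
Such a node is a *witness*. One witness confines $K$ entries of the key to short lists.

*Step 2: if $\tau$ beats $T$, at most $2\delta Lm$ pairs are unexposed.* Fix $T$ and an initial register for which the payoff is less than $v-4\delta$. Each node $a$ of positive probability now determines the current register $r(a)$. Put $f(a)=F_T(a,r(a))$.

Let $a_\ell$ be the random node of depth $\ell$. Then $f(a_\ell)$ is the conditional probability, given $a_\ell$, that $r(a_L)\in\Lambda(a_L)$. It is therefore a martingale with values in $[0,1]$. By the definition of $\Lambda$, the expected average payoff in the last $W$ stages is at least $v-3\delta-Ef(a_L)$. Hence $Ef(a_\ell)>\delta$, and
$$\Pr\big(f(a_\ell)\ge\delta/2\big)\ge\delta/2\quad\text{for every }\ell. \tag{9}$$

For $\ell\le L-s-1$, call a node of depth $\ell$ and positive probability *stable* if $f\ge\delta/4$ at all its descendants of depth $\ell+s+1$. By (1), each such descendant has conditional probability at least $\kappa:=\mu_0^{D(s+1)}$. Therefore
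$$\Delta_\ell:=E\big(f(a_{\ell+s+1})-f(a_\ell)\big)^2\ge\frac{\kappa\delta^2}{16}\Pr\big(f(a_\ell)\ge\delta/2\text{ and $a_\ell$ is not stable}\big).$$
Martingale increments are orthogonal, so $\sum_\ell\Delta_\ell\le s+1$. Thus $\Delta_\ell\le\kappa\delta^3/64$ for all but a bounded number of depths $\ell$, where the bound does not depend on $m$, $\tau$ or $T$. For each such $\ell$, (9) shows that $a_\ell$ is stable with probability at least $\delta/4$.

Fix such an $\ell$, and let $U$ be the set of registers $r(a)$ of stable nodes of depth $\ell$. At that depth the register has made $BL+\ell\ge\log m$ steps since the start of the segment. By (1), Lemma 1 applies to these steps, with the tables $T^1,\dots,T^L$ repeated periodically. So all but $\delta m$ elements of $[m]$ equal $r(a')$ for a node $a'$ of depth $\ell+s$ that descends from a stable node of depth $\ell$. For such a node and every $y\in Y$, stability gives
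$$T_y^{\ell+s+1}(r(a'))=r(a'y)\in C_T(a'y).$$
Thus $(\ell+s,r(a'))$ is exposed.

The number of unexposed pairs is therefore at most $\delta Lm+O(m)$. As $L\to\infty$, this is at most $2\delta Lm$ for large $m$.

*Step 3: counting.* A key beaten by $\tau$ can be specified as follows.

1. Specify the set of exposed pairs. There are at most $2^{Lm}$ choices.
2. Specify a witness for each exposed pair. There are at most $m^{\delta KLm}=2^{\delta H}$ choices.
3. Specify the tables in the order $T^L,T^{L-1},\dots,T^1$.

When we reach $T^{\ell+1}$, the tables already specified determine $C_T(ay)$ for every node $a$ of depth $\ell$, by (8). So an entry $T_y^{\ell+1}(r)$ has at most $m^{2\delta}$ possible values if $(\ell,r)$ is exposed, and at most $m$ otherwise. By Step 2 there are at most $2\delta LKm$ entries of the second kind. The logarithm of the number of beaten keys is therefore at most
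$$Lm+\delta H+2\delta H+2\delta H\le6\delta H .\qquad∎$$

### 4.5 Proof of Proposition 1

It suffices to consider a deterministic time-dependent machine with $n$ states. By (7), the assumption $\log n\le(1-8\delta)(d-1)k\log k$ gives $\log n\le(1-7\delta)H$ for large $k$.

Fix a round other than the first $B$, and consider the segment that ends with it. In this segment the machine follows one of $n$ pure strategies, according to its state at the start of the segment. That state may depend on the key, but the set of $n$ strategies does not. By Lemma 3 and (7), the fraction of keys beaten by at least one of them is at most
$$\frac{n\,2^{6\delta H}}{|\mathcal E^L|}\le2^{-(\delta-o(1))H}\le\delta .$$
For every other key, and after every history preceding the segment, the expected average payoff in the last $W$ stages is at least $v-4\delta$. Averaging over the keys gives at least $v-5\delta$. By (6), the expected average payoff over the whole round is at least $v-7\delta$.

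In any interval of $N$ stages, all but at most $(B+2)R=O(\log k)$ stages belong to complete rounds of this kind. If $C$ is large and $N\ge C\log k$, the expected average payoff in the interval is at least $v-8\delta=v-\varepsilon$. ∎

### 4.6 Proof of Proposition 2

As in [1, 7, 10], player 2 searches through a list of hypotheses. He needs only the transitions that player 1 makes when facing best replies.

Choose $b:I\to J$ with $g(i,b(i))\le\underline v$ for every $i$. Let $\mathcal H$ contain one representative of each isomorphism class of signal-driven automata of player 2 with at most $k$ states, all reachable from the initial state. If such an automaton has $h$ states, the $(h-1)!$ relabelings of its non-initial states give distinct automata. Hence
$$|\mathcal H|\le\sum_{h=1}^k\frac{|J|^hh^{dh}}{(h-1)!}\le k^2(e|J|)^kk^{(d-1)k}.$$

Let $A\in\mathcal A_1(k)$ and let $s_0$ be one of its states. The *shadow* of $(A,s_0)$ is the automaton of player 2 with initial state $s_0$, action function $b\circ\alpha$, and transitions
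$$(s',x)\mapsto\beta\big(s',b(\alpha(s')),x\big).$$
We identify it with the element of $\mathcal H$ that represents its reachable part. If the shadow is started when $A$ is in state $s_0$, the two automata move together, and every stage payoff is at most $\underline v$.

Take a list of $k^2|\mathcal H|$ elements of $\mathcal H$. The automaton $\tau$ runs the first entry until a stage payoff exceeds $\underline v$. It then starts the second entry from its initial state, and so on. After the last entry it returns to the first. This takes at most $k^3|\mathcal H|\le n$ states.

Call a pass through the list *wasted* if it is completed and no entry, at the time it was started, was the shadow of the current state of player 1. Draw the entries independently and uniformly, and consider a single pass that begins with $A$ in state $s_0$. Each entry is independent of the play preceding its start. So the pass is wasted with probability at most
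$$(1-1/|\mathcal H|)^{k^2|\mathcal H|}\le e^{-k^2}.$$
There are $2^{O(k\log k)}$ pairs $(A,s_0)$. Summing over them, we find for large $k$ a single list such that, for every pair, the probability over the signals of a wasted pass is at most $\frac12$.

Fix this list. A shadow is never abandoned, so every completed pass is wasted. Each pass is thus completed with conditional probability at most $\frac12$. Almost surely there are finitely many passes, and hence finitely many stages with payoff above $\underline v$. ∎

### 4.7 Proof of Theorem 1

In case (a), Proposition 1 gives $\liminf\operatorname{Val}G(k,n_k)\ge v$. With the roles of the players exchanged it gives $\limsup\operatorname{Val}G(k,n_k)\le v$.

In case (b), Proposition 2 applies for large $k$ and gives $\operatorname{Val}G(k,n_k)\le\underline v$. Player 1 guarantees $\underline v$ by a constant action. Case (c) is case (b) with the roles exchanged. ∎

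### 4.8 The learning duration

Proposition 1 also limits the speed of a learner with unbounded memory. Let $G^N(k,\infty)$ be the $N$-stage game in which player 1 mixes over $\mathcal A_1(k)$ and player 2 is unrestricted.

**Corollary 1.** *If $\limsup\frac{N_k}{k\log k}<\frac{d-1}{\log(d|I|)}$, then $\operatorname{Val}G^{N_k}(k,\infty)\to v$. If $\frac{N_k}{k\log k}\to\infty$, then $\operatorname{Val}G^{N_k}(k,\infty)\to\underline v$.*

The first assertion proves the analogue, for games with noise, of a conjecture in [7]. The second is standard; for games without noise see Neyman and Okada [9].

*Proof.* The value always lies between $\underline v$ and $v$. If $N\le k$, player 1 guarantees $v$ by playing a word drawn from $p^{\otimes N}$. If $N>k$, apply Proposition 1: a pure $N$-stage strategy of player 2 is a time-dependent machine with $(d|I|)^N$ states.

For the second assertion, let player 2 best reply to the action prescribed by the largest number of automata consistent with the history. Each wrong prediction eliminates at least half of these automata. So there are $O(k\log k)$ wrong predictions. ∎

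## 5 Extensions

### 5.1 Imperfect public monitoring

Suppose that the players see only the signal, so that both must use signal-driven automata. Assume, as is customary, that player 2 observes his realized payoff. That is,
$$g(i,j)=\sum_x\mu(x\mid i,j)\,\hat g(j,x)$$
for some $\hat g:J\times X\to[0,1]$.

**Theorem 2.** *In this model the value converges to $v$ under the conditions of Theorem 1(a), and to $\underline v$ under the condition of Theorem 1(b).*

*Proof.* The automata in Proposition 1 are signal-driven, which proves the first assertion.

For the second, change the switching rule of Section 4.6 to a test that very rarely rejects a true hypothesis, a familiar device in learning with finite memory [4]. Divide time into blocks of $k^4$ stages. A block *fails* if the average of $\hat g$ over it exceeds $\underline v+1/k$. Player 2 moves to the next entry after a failed block, and otherwise continues to run the current one. Counting the occurrences of the pairs $(j,x)$ within a block multiplies the number of states by a polynomial in $k$.

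As before, choose the list so that every pass is wasted with conditional probability at most $\frac12$. By Azuma's inequality, a shadow fails a block with conditional probability at most $e^{-k^2/2}$. Hence every pass, with conditional probability at least $\frac14$, lasts at least $\lfloor\frac12e^{k^2/2}\rfloor$ blocks.

A pass contains at most $k^2|\mathcal H|=2^{O(k\log k)}$ failed blocks. By the strong law for bounded martingale differences, the upper frequency of failed blocks is almost surely at most $4k^2|\mathcal H|/\lfloor\frac12e^{k^2/2}\rfloor=o(1)$. The payoff is therefore at most $\underline v+o(1)$, uniformly over the automata of player 1. ∎

For example, suppose that each intended action is independently replaced by a uniformly random action with a fixed small probability, and that only the realized actions are seen. Then $X=I\times J$, and the threshold is $k^{(|I||J|-1+o(1))k}$, however small that probability is.

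### 5.2 Stochastic games

Let $X$ now be the state space of a stochastic game, with $|X|=d\ge2$, payoffs $g(x,i,j)$, and transition probabilities $\mu(x'\mid x,i,j)>0$. An automaton chooses its action as a function of its memory and the current state $x_t$. Its next memory is a function of these and of the opponent's action.

There are constants $v,\underline v$ and functions $\psi,\underline\psi$ on $X$ such that
$$v+\psi(x)=\operatorname{Val}_{i,j}\Big[g(x,i,j)+\sum_{x'}\mu(x'\mid x,i,j)\psi(x')\Big],$$
$$\underline v+\underline\psi(x)=\max_i\min_j\Big[g(x,i,j)+\sum_{x'}\mu(x'\mid x,i,j)\underline\psi(x')\Big].$$
Indeed, since $\mu>0$, both right-hand sides define contractions on the space of functions modulo constants, with norm $\max\psi-\min\psi$. The number $v$ is the long-run value of the stochastic game. The number $\underline v$ is its value when player 2 sees each action of player 1 before choosing his own.

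**Theorem 3.** *Parts (a) and (b) of Theorem 1 hold for every such stochastic game.*

*Proof.* For any function $\psi$, adding $\sum_{x'}\mu(x'\mid x,i,j)\psi(x')-\psi(x)$ to the stage payoff does not change expected long-run averages.

For (b) we may therefore assume that every pair $(x,i)$ has a reply $b(x,i)$ with payoff at most $\underline v$. The shadow now plays $b(x,\alpha(s',x))$ in memory $s'$ and state $x$. Its next memory is again a function of $(s',x)$. The proof of Proposition 2 applies with $|J|^d$ in place of $|J|$ in the bound on $|\mathcal H|$, and with the state of the game included in the sum over starting conditions.

For (a) we may assume that in every state $x$ some mixed action $p_x$ guarantees $v$ in the current stage. Define an auxiliary game with noise. Player 1 chooses $\mathbf i\in I^X$. Player 2 chooses $\mathbf j\in J^X$ and a triple $c\in X\times I\times J$. The signal is drawn from $\mu(\cdot\mid c)$, and the payoff is
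$$\sum_x\mu(x\mid c)\,g\big(x,\mathbf i(x),\mathbf j(x)\big).$$
The product of the mixed actions $p_x$ guarantees $v$ in this game.

A signal-driven automaton of player 1 in the auxiliary game is an automaton of the same size in the stochastic game. He starts it at stage 2, at the cost of one more state. From stage 2 on, an $n$-state automaton of player 2 is simulated in the auxiliary game by an automaton with $nd|I||J|$ states, which remembers and announces $c=(x_{t-1},i_{t-1},j_{t-1})$. Proposition 1 now shows that player 1 guarantees $v-o(1)$. The argument for player 2 is symmetric. ∎

## 6 Equilibrium payoffs

Return to the model of Section 2, now with payoffs $g=(g^1,g^2)$. Let $F$ be the convex hull of the payoff vectors, and let $EG(k,n)$ be the set of payoffs of mixed equilibria of $G(k,n)$. Let $n_k\ge k$, and define
$$w=\Big(\min_{p^2\in\Delta(J)}\max_ig^1(i,p^2),\ \min_{p^1\in\Delta(I)}\max_jg^2(p^1,j)\Big)\quad\text{if }\ \limsup\frac{\log n_k}{k\log k}<d-1,$$
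$$w=\Big(\max_i\min_jg^1(i,j),\ \min_i\max_jg^2(i,j)\Big)\quad\text{if }\ \liminf\frac{\log n_k}{k\log k}>d-1 .$$

**Corollary 2.** *In either case, if some point of $F$ exceeds $w$ in both coordinates, then $EG(k,n_k)$ converges in the Hausdorff metric to $\{u\in F:u\ge w\}$.*

*Proof.* Apply Theorem 1 to the zero-sum games with payoffs $g^1$ and $-g^2$. It shows that the individually rational levels in $G(k,n_k)$ converge to $w$. So every limit of equilibrium payoffs lies in the stated set.

Conversely, the averages of finite cycles of action pairs that exceed $w$ in both coordinates are dense in that set. Fix such a cycle. Each player follows it. If the other deviates, he switches to an optimal punishing mixture of automata on his remaining states.

The cycle uses a bounded number of states, which does not affect the conditions of Theorem 1. The punishing automaton is independent of the play up to the deviation. Hence a player who deviates receives at most his coordinate of $w$ plus $o(1)$, and for large $k$ these strategies form an equilibrium. Compactness of the limit set completes the proof. ∎
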